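# A One-Induction Proof of the Generalization Bound for Distantly Supervised Heterogeneous Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The DHML model of Zhao, Wang, and Guo forecasts social events by taking the maximum of one predictor per language. Its main theorem bounds the excess risk of the empirical risk minimizer in terms of the observed covariance. A proof must handle three difficulties: 1) a nonconvex loss containing a maximum; 2) concentration uniformly over the parameters; and 3) a bound that depends on unbounded data. This paper gives a short proof whose only concentration tool is Hoeffding's lemma. We penalize the supremum of the empirical process by the squared distance to a free center, and show that one observation can be exchanged for a random shift of that center. A single induction then controls the exponential moment. The resulting bound implies the original one, keeps its confidence term, and has no explicit dependence on the number of topics or languages. The original statement leaves a bound on the loss implicit, and we show that it is false without one.

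## Introduction

Early signs of a protest may appear in any of the languages spoken in a city, while the available labels record only whether the protest took place. For this setting, Zhao, Wang, and Guo (2018) introduced distant supervision of heterogeneous multitask learning (DHML). Each language has its own topic map and weights, and the forecast is the largest of the language-wise outputs. Their main theorem (Theorem 2 of that paper) states that the fitted model is nearly as accurate as the best feasible one.

That bound follows the form of a result of Maurer, Pontil, and Romera-Paredes (2013), which uses empirical process theory and a relative of Talagrand's convex distance inequality. The DHML proof is deferred to a supplement, which we have not seen. We therefore compare with the shortest route we know in the literature, through Rademacher complexity (Bartlett and Mendelson 2002). It has three stages. 1) *Concentration.* The bounded differences inequality (McDiarmid 1989) controls the uniform deviation and the empirical Rademacher complexity. 2) *Symmetrization.* A second sample relates their expectations. 3) *Contraction.* The loss and the maximum are removed, and the complexity of the remaining linear class is estimated. The removal uses either vector contraction, proved from Khintchine's inequality (Maurer 2016), or scalar contraction and a further induction over the arguments of the maximum (Mohri, Rostamizadeh, and Talwalkar 2018). The first and third stages each rest on their own induction over the sample.

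This paper replaces the three stages by one inequality about one observation. Its contributions are:

- **Prove the bound with a single induction.** No Rademacher complexity is introduced, and no symmetrization, contraction, Khintchine, or bounded differences theorem is invoked.
- **Obtain a sharper conclusion.** Of the three terms in the original bound, the first decreases, the second disappears, and the third is unchanged.
- **Make the hypotheses explicit.** An example shows that a bound on the loss is needed. The features need no moment assumption.

## Problem Formulation

Let $L$ be the finite set of languages. An observation $z=((X_l)_{l\in L},Y)$ consists of a label $Y\in\{0,1\}$ and one row vector of features $X_l$ per language, with a dummy coordinate equal to $1$. The sample $M=(z_1,\dots,z_n)$ has law $\mu^n$, where $n=|S||T|$ counts the location and time pairs. An apostrophe denotes transposition, and $\|\cdot\|$ is the Euclidean norm.

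The parameters are topic maps $\Theta_l$ with $d$ rows and a matrix $U\in\mathbb R^{d\times|L|}$ with columns $U_l$. They incur the loss

$$\ell(\Theta,U;z)=\mathcal L\big(\max_l F_l(U_l'\Theta_lX_l'),\,Y\big).$$

Feasible parameters satisfy $\Theta_l\Theta_l'=I$, nonnegativity and $\ell_1$ constraints on $\Theta$, and a norm constraint of radius $\alpha>0$ on $U$. The original paper writes this norm as $\|U\|_{2,1}$ in one place and $\|U\|_2$ in another. To cover both, let $\beta$ be the largest Frobenius norm of a feasible $U$. Then $\beta=\alpha$ for the $\ell_{2,1}$ and Frobenius norms, and $\beta\le\alpha\sqrt d$ for the spectral norm.

**Definition 1 (risk, minimizers).** *The risk is $R(\Theta,U)=\mathbb E\,\ell(\Theta,U;z)$. Among feasible parameters, $(\Theta^*,U^*)$ minimizes $R$ and $(\hat\Theta,\hat U)$ minimizes $\sum_i\ell(\Theta,U;z_i)$.*

**Definition 2 (empirical covariance).** *Let $X$ be the matrix whose $i$th row concatenates the features of $z_i$, and let $\hat\Sigma=X'X/n$. Put $\mathcal C_1=d\,\|\hat\Sigma\|_*=d\operatorname{tr}\hat\Sigma$. Let $\mathcal C_\infty$ be the average spectral norm of the $|L|$ diagonal blocks of $\hat\Sigma$.*

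The theorem of Zhao, Wang, and Guo asserts that, with probability at least $1-\epsilon$,

$$R(\hat\Theta,\hat U)-R(\Theta^*,U^*)\le 2C\alpha\sqrt{\frac{2\mathcal C_1|L|(d+12)}{n}}+2C|L|\alpha\sqrt{\frac{8\mathcal C_\infty\ln(2d)}{n}}+2\sqrt{\frac{2\ln(2/\epsilon)}{n}}.\tag{1}$$

They print the covariance without the factor $1/n$. Including it only strengthens (1). The hypotheses on the loss are as follows.

**(A1)** For each $y$, the map $p\mapsto\mathcal L(\max_lF_l(p_l),y)$ is $C$-Lipschitz in the maximum norm, where $C>0$. This holds if $\mathcal L(\cdot,y)$ is $C$-Lipschitz and each link $F_l$ is $1$-Lipschitz, as the identity and logistic links are.

**(A2)** On each observation, the losses of any two feasible parameters differ by at most $1$. This holds if $\mathcal L$ takes values in $[0,1]$.

The range $[0,1]$ is explicit in Maurer, Pontil, and Romera-Paredes (2013), but is not printed with (1). We show after the proof that (A2) cannot be dropped. Under (A1) and (A2) the risk is finite and continuous on the compact feasible set, so the minimizers exist.

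## Models

We first reduce DHML to a set of vectors in the unit ball, and then define the quantity on which the induction runs.

### Merging topics and weights

Define the block vectors

$$w=(\Theta_l'U_l/\beta)_{l\in L},\qquad x=(C\beta X_l')_{l\in L},$$

and let $W$ be the set of vectors $w$ arising from feasible parameters. Since $\Theta_l\Theta_l'=I$, we have $\|w\|=\|U\|_F/\beta\le1$. The score of language $l$ is $\langle w_l,x_l\rangle/C$, so the loss depends on the parameters only through $w$. Put

$$f_w(z)=\ell(\Theta,U;z)-\ell(\Theta^*,U^*;z),\qquad \bar f_w=\mathbb Ef_w(z).$$

Thus $\bar f_w$ is the excess risk. By (A1) and (A2), for all $v,w\in W$,

$$|f_w(z)|\le1,\qquad |f_v(z)-f_w(z)|\le\min\Big\{1,\ \max_l|\langle w_l-v_l,x_l\rangle|\Big\}.\tag{2}$$

### A penalized supremum with a free center

Fix $a>0$. For $0\le k\le n$ and any center $c$ in the ambient Euclidean space, define

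$$G_k(c)=\sup_{w\in W}\Big[\sum_{i\le k}\big(\bar f_w-f_w(z_i)\big)-a\|w-c\|^2\Big].$$

Let $(\sigma_l)_{l\in L}$ be independent uniform signs, independent of $z\sim\mu$. The *cost* and the *shift* of the observation $z$ are

$$\kappa(z)=\min\{1,\|x\|^2/a\},\qquad 
\xi=\begin{cases}(\sigma_lx_l/a)_{l\in L}&\text{if }\|x\|^2\le a,\\ 0&\text{otherwise.}\end{cases}$$

We will remove an observation from $G_k(c)$ by paying its expected cost and moving the center to $c+\xi$. Once all observations are removed, the location of the center is irrelevant, because $G_0\le0$ everywhere.

### Relation to existing methods

The argument borrows several ideas.

1. **Contraction.** Exchanging two candidate maximizers is the device of Ledoux and Talagrand (1991) and Meir and Zhang (2003). One sign per output coordinate is used by Maurer (2016), the closest earlier work. His inequality, inserted in the three-stage route, also gives a bound of the same order as Theorem 1 below.

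2. **Stability.** Replacing a data-dependent maximizer by an independent copy is the renaming identity of Bousquet and Elisseeff (2002), a one-observation relative of symmetrization.

3. **Potentials and penalties.** One-step inequalities drive the relaxation and Burkholder methods (Rakhlin, Shamir, and Sridharan 2012; Foster, Rakhlin, and Sridharan 2018). Maurey (1991) bounds exponential moments of infimal convolutions one coordinate at a time. Negative quadratic terms appear in offset Rademacher complexity (Liang, Rakhlin, and Sridharan 2015).

The step we have not seen elsewhere is to make the induction hypothesis uniform in the center. This lets one induction handle the loss, the maximum, and the concentration together, and it leaves no linear class to estimate.

## Theoretical Properties

We use Hoeffding's lemma (Hoeffding 1963): if $Z$ takes values in an interval of length $r$, then

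$$\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EZ+\lambda^2r^2/8}.\tag{3}$$

Indeed, the second derivative of $\ln\mathbb Ee^{\lambda Z}$ is the variance of a distribution on that interval, and so is at most $r^2/4$.

**Lemma 1 (one observation).** *Let $g$ be a real function on a nonempty finite set $W_0\subseteq W$. Put $g_c(w)=g(w)-a\|w-c\|^2$ and $G(c)=\max_{w\in W_0}g_c(w)$. For every $c$,*

$$\mathbb E\max_{w\in W_0}\big[g_c(w)+\bar f_w-f_w(z)\big]\le\mathbb E\kappa+\mathbb EG(c+\xi).$$

*Proof.* For all $v,w\in W_0$ and all $z$,

$$f_v(z)-f_w(z)\le\kappa(z)+a\,\mathbb E_\sigma\big[|\langle w-v,\xi\rangle|-\|\xi\|^2\big].\tag{4}$$

If $\|x\|^2>a$, the right side equals $1$. Otherwise $\kappa(z)=a\|\xi\|^2$, and $\langle w_l-v_l,x_l\rangle=a\,\mathbb E_\sigma[\sigma_l\langle w-v,\xi\rangle]$ for each $l$. In both cases (4) follows from (2).

Expanding the squares gives

$$G(c+\xi)+G(c-\xi)\ge g_{c+\xi}(w)+g_{c-\xi}(v)=g_c(w)+g_c(v)+2a\big[\langle w-v,\xi\rangle-\|\xi\|^2\big].$$

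By exchanging $v$ and $w$, we may replace the inner product by its absolute value. Average over $\sigma$, note that $\xi$ and $-\xi$ have the same law, and apply (4):

$$\tfrac12\big(g_c(w)+g_c(v)\big)+f_v(z)-f_w(z)\le\kappa(z)+\mathbb E_\sigma G(c+\xi).\tag{5}$$

Now let $w=w(z)$ attain the maximum in the statement, with ties broken in a fixed order. Let $v$ have the same law as $w$ and be independent of $z$. Then $\mathbb Eg_c(v)=\mathbb Eg_c(w)$ and $\mathbb Ef_v(z)=\mathbb E\bar f_v=\mathbb E\bar f_w$. Taking expectations in (5) proves the lemma. □

**Lemma 2 (induction).** *For all $\lambda>0$, all $0\le k\le n$, and every center $c$,*

$$\mathbb Ee^{\lambda G_k(c)}\le e^{k(\lambda\mathbb E\kappa+\lambda^2/2)}.$$

*Proof.* The bracket defining $G_k$ is continuous in $w$. By monotone convergence along finite sets increasing to a dense subset of $W$, we may assume that $W$ is finite.

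The case $k=0$ holds because $G_0\le0$. For $k\ge1$, fix $z_1,\dots,z_{k-1}$. Since $|f_w|\le1$, the value $G_k(c)$ stays in an interval of length $2$ as $z_k$ varies. Apply (3), then Lemma 1 with $g(w)=\sum_{i<k}(\bar f_w-f_w(z_i))$, and then Jensen's inequality:

$$\mathbb E_{z_k}e^{\lambda G_k(c)}\le e^{\lambda\mathbb E_{z_k}G_k(c)+\lambda^2/2}\le e^{\lambda\mathbb E\kappa+\lambda^2/2}\;\mathbb E_\xi e^{\lambda G_{k-1}(c+\xi)}.$$

The shift $\xi$ is independent of $z_1,\dots,z_{k-1}$. Integrate over these observations with $\xi$ fixed, and use the induction hypothesis at the center $c+\xi$. □

It remains to choose $a$.

**Theorem 1.** *Assume (A1) and (A2), and let $0<\epsilon<1$. With probability at least $1-\epsilon$,*

$$R(\hat\Theta,\hat U)-R(\Theta^*,U^*)\le2C\beta\sqrt{\frac{\operatorname{tr}\hat\Sigma}{n}}+2\sqrt{\frac{2\ln(2/\epsilon)}{n}}.\tag{6}$$

*In particular, (1) holds.*

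*Proof.* As a function of $a$, the quantity $n\mathbb E\kappa$ is continuous and at most $n$. It tends to $n$ as $a\downarrow0$, since the dummy coordinate ensures $x\neq0$. We can therefore choose a nonrandom $a>0$ with $a=n\mathbb E\kappa$. Lemma 2, and (3) with independence, give respectively

$$\mathbb Ee^{\lambda(G_n(0)-a)}\le e^{n\lambda^2/2},\qquad \mathbb Ee^{\lambda(a-\sum_i\kappa(z_i))}\le e^{n\lambda^2/8}.$$

Put $\tau=\sqrt{n\ln(2/\epsilon)/2}$. By Markov's inequality with $\lambda=2\tau/n$ and $\lambda=4\tau/n$, each of

$$G_n(0)\le a+2\tau,\qquad a-\tau\le\sum_i\kappa(z_i)$$

fails with probability at most $e^{-2\tau^2/n}=\epsilon/2$. Suppose both hold.

Let $K=C^2\beta^2n\operatorname{tr}\hat\Sigma$, which is the sum of $\|x\|^2$ over the sample. Then $a-\tau\le K/a$, and hence $a\le\sqrt K+\tau$. The vector $\hat w$ of the empirical minimizer satisfies $\sum_if_{\hat w}(z_i)\le0$ and $\|\hat w\|\le1$. Therefore

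$$n\bar f_{\hat w}\le G_n(0)+a\le2a+2\tau\le2\sqrt K+4\tau.$$

Dividing by $n$ gives (6). Finally, $\beta^2\operatorname{tr}\hat\Sigma\le\alpha^2\mathcal C_1$, so the first term of (6) is at most the first term of (1). □

Four points follow from the proof. 1) When $\beta=\alpha$, the first term of (1) improves by the factor $\sqrt{2d(d+12)|L|}$. 2) The nonnegativity and $\ell_1$ constraints on $\Theta$ play no role. 3) A feasible point whose average training loss is within $\eta$ of the minimum satisfies (6) with $\eta$ added. 4) If (A2) holds with $B$ in place of $1$, applying the theorem to $\mathcal L/B$ multiplies only the last term by $B$. For the logistic loss with $\|X_l\|\le D$, for instance, one can take $B=2C\beta D$.

### Why the loss must be bounded

Take $d=|L|=\alpha=C=1$, inactive $\ell_1$ constraints, the identity link, and the logistic loss $\mathcal L(p,y)=\ln(1+e^p)-yp$. Let the observation be $((1,N),1)$ with probability $1/(2n)$, and $((1,1),0)$ otherwise.

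With probability at least $1/2$, the sample contains only the second kind of observation. Then $\hat U\hat\Theta=-(1,1)/\sqrt2$, whose risk is at least $(1+N)/(2\sqrt2\,n)$, whereas $U=0$ has risk $\ln2$. On this event the right side of (1) does not depend on $N$, with either normalization of the covariance. So without (A2), inequality (1) fails for every $n$ and every $\epsilon<1/2$ once $N$ is large.

## Parameter Optimization

The other theorem of Zhao, Wang, and Guo is independent of (1) and solves one step of their training algorithm, their Equation (10). For completeness we solve that step by a standard thresholding argument, as in projection onto the simplex (Duchi et al. 2008). We restate the formula because the printed one omits the variable $Z_{s,t}$, which enters here through $b$.

**Proposition 1.** *Let $b\in\mathbb R$, $p_1\ge\dots\ge p_m$, and $t^*=\max_{1\le k\le m}(b+p_1+\dots+p_k)/(k+1)$. Then $(b-\max_lq_l)^2+\sum_l(q_l-p_l)^2$ is minimized by $q_1=t^*$ and $q_l=\min\{p_l,t^*\}$ for $l\ge2$.*

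*Proof.* If $\max_lq_l=t$, the objective is at least

$$h(t)=(t-b)^2+(t-p_1)^2+\sum_{l\ge2}(p_l-t)_+^2.$$

For $t\le p_1$ this holds term by term. For $t>p_1$ the last sum vanishes, and a coordinate equal to $t$ contributes at least $(t-p_1)^2$. Equality holds at $q_1=t$ and $q_l=\min\{p_l,t\}$ for $l\ge2$. The function $h$ is convex, and its derivative $2\min_k[(k+1)t-b-p_1-\dots-p_k]$ vanishes at $t^*$. □

## Conclusions

The DHML generalization bound follows from expanding a square, Hoeffding's lemma, and one induction in which the center of a quadratic penalty is free to move. The argument gives a smaller bound than the original. It uses the model only through (2) and $\|w\|\le1$, so it also applies when the maximum is replaced by any pooling rule that is $1$-Lipschitz in the maximum norm.

## References

Bartlett, P. L., and Mendelson, S. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research* 3:463–482.

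Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. *Journal of Machine Learning Research* 2:499–526.

Duchi, J.; Shalev-Shwartz, S.; Singer, Y.; and Chandra, T. 2008. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. In *ICML 2008*.

Foster, D. J.; Rakhlin, A.; and Sridharan, K. 2018. Online learning: Sufficient statistics and the Burkholder method. arXiv:1803.07617.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Liang, T.; Rakhlin, A.; and Sridharan, K. 2015. Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134.

Maurer, A. 2016. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

Maurer, A.; Pontil, M.; and Romera-Paredes, B. 2013. Sparse coding for multitask and transfer learning. In *ICML 2013*. arXiv:1209.0738.

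Maurey, B. 1991. Some deviation inequalities. *Geometric and Functional Analysis* 1:188–197.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Meir, R., and Zhang, T. 2003. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4:839–860.

Mohri, M.; Rostamizadeh, A.; and Talwalkar, A. 2018. *Foundations of Machine Learning*, 2nd edition. MIT Press.

Rakhlin, A.; Shamir, O.; and Sridharan, K. 2012. Relax and localize: From value to algorithms. arXiv:1204.0870.

Zhao, L.; Wang, J.; and Guo, X. 2018. Distant-supervision of heterogeneous multitask learning for social event forecasting with multilingual indicators. In *AAAI 2018*.
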